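# The Exact Divergence from Pairwise and Triplet Markov Models to Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Pairwise Markov Model (PMM) the pair formed by a hidden process $x$ and an observed process $y$ is a Markov chain. It is a Hidden Markov Model (HMM), in the wide sense, if $x$ is a Markov chain too. Desbouvries and Pieczynski showed that the first class is strictly larger, by means of a necessary condition for Gaussian models with scalar observations. We determine by how much it is larger. For every law with a Lebesgue density and finite total correlation, in any dimension, we give an exact variational formula for the least Kullback–Leibler divergence from that law to an HMM. For a stationary PMM of this kind, the limiting rate is also the optimal rate among stationary HMM. For a nonsingular Gaussian law the formula is a concave log-determinant program, although the best approximations need not be Gaussian. For a stationary Gaussian PMM with scalar observations, the rate is the smaller of two conditional mutual informations, whose vanishing is the alternative of Desbouvries and Pieczynski. The results also apply to Triplet Markov Models.

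## 1 Introduction

Recursive restoration of a hidden process $x$ from observations $y$ does not require $x$ to be Markovian. The usual algorithms extend to Pairwise Markov Models (PMM), where only $z=(x,y)$ is a Markov Chain (MC), and to Triplet Markov Models (TMM), where $(x,r,y)$ is a MC for some auxiliary process $r$ (Pieczynski 2002, 2003). Desbouvries and Pieczynski (2003), cited below as DP, extended particle filtering to these models and proved that the inclusions $[\mathrm{HMM}]\subset[\mathrm{PMM}]\subset[\mathrm{TMM}]$ are strict. Here, as in DP, an HMM is a PMM in which $x$ is a MC. Their argument rests on an alternative (DP, Propositions 2 and 4). In a Gaussian HMM with scalar observations, the observed component of $z_n$ is independent, given $x_n$, of $x_{n-1}$ or of $x_{n+1}$.

Related work describes when a component of a MC is Markovian. Two sufficient conditions are classical (Kemeny and Snell 1960; Rogers and Pitman 1981). Gurvits and Ledoux (2005) gave a linear-algebraic criterion for finite homogeneous chains. For PMM, a necessary and sufficient condition is known under reversibility (Pieczynski 2003; Kuljus and Lember 2022). For Gaussian vector autoregressions, Zhang et al. (2022) gave sufficient conditions. Divergences from a finite chain to strongly lumpable chains are used in state aggregation (Geiger et al. 2015), and the geometry of those chains is studied by Wolfer and Watanabe (2022). The strongly lumpable chains form only a part of $[\mathrm{HMM}]$.

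We compute the divergence to the whole of $[\mathrm{HMM}]$, that is, the least expected loss of log-likelihood incurred by replacing a given model with an HMM. This class is nonparametric and not convex. Nevertheless, for laws with a density and finite total correlation, the divergence is the value of a concave maximization problem (Theorem 1). To our knowledge this formula is new. It requires neither Gaussianity nor scalar observations, and the conditions of DP follow from it and from an elementary upper bound.

On three consecutive times, our maximization problem is a conditional form of the *shared information* of Bertschinger et al. (2014). The Gaussian value of that quantity was studied by Barrett (2015) for a scalar target, and by Zhao et al. (2025) and Sheelo et al. (2026) for vector targets. We claim no novelty for its evaluation. The minimax step in our proof is of the kind used by Makkeh et al. (2018) and Liu et al. (2017). The main new step is the construction of HMM, stationary ones included, which approach the dual bound.

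Section 2 sets out the models. Section 3 states the formula and its stationary version. Section 4 gives local bounds, closed forms and examples, and section 5 treats TMM. The constructions are in the appendices.

## 2 Hidden and Pairwise Markov Models

Fix $N\ge2$. Let $z_n=(x_n,y_n)$ for $0\le n\le N$, with $x_n\in\mathbb R^{m_n}$ and $y_n\in\mathbb R^{q_n}$. We assume $q_n\geq1$ for $0<n<N$, while $y_0$ and $y_N$ may be absent. Our $y_n$ is the $y_{n-1}$ of DP. A law of $z_{0:N}$ belongs to $[\mathrm{PMM}]$ if $z$ is a MC, and to $[\mathrm{HMM}]$ if both $z$ and $x$ are MC. Chains need not be homogeneous unless we say so.

Let $P$ be a law of $z_{0:N}$. Let $\Gamma$ be the product of the $P$-marginals of all the $x_n$ and all the $y_n$, and put $T(R)=\mathrm{KL}(R\|\Gamma)$. Our standing assumption is:

**(A)** $P$ has a Lebesgue density, and its total correlation $T(P)$ is finite.

Every nonsingular Gaussian law satisfies (A). The quantity under study is
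$$D(P)=\inf_{Q\in[\mathrm{HMM}]}\mathrm{KL}(P\|Q).$$

For a law $R$, let $R_x$ be its $x$-marginal. Let $R^\circ$ be the MC with the same laws of the consecutive pairs $(z_n,z_{n+1})$ as $R$. The *Markov defect* of $R$ is
$$M(R)=\sum_{n=1}^{N-1}I_R(z_{n+1};z_{0:n-1}\mid z_n),$$
where $I$ denotes mutual information. The law $R_x^\circ$ and the defect $M(R_x)$ are defined in the same way from the sequence $x$. The chain rule gives the classical identity (Chow and Liu 1968)
$$\mathrm{KL}(R\|Q)=M(R)+\mathrm{KL}(R^\circ\|Q)\qquad\text{for every MC }Q, \tag{1}$$
with values in $[0,\infty]$. In particular $M(R)=\mathrm{KL}(R\|R^\circ)$ is the least divergence from $R$ to a MC. Finally, set
$$\Pi(P)=\{R:\ R^\circ=P^\circ,\ M(R)<\infty\}.$$
Taking $Q=\Gamma$ in (1) shows that $P\in\Pi(P)$, and that a law with $R^\circ=P^\circ$ belongs to $\Pi(P)$ if and only if $T(R)<\infty$.

## 3 The divergence to Hidden Markov Models

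**Theorem 1** *Under (A),*
$$D(P)=M(P)+\sup_{R\in\Pi(P)}\big[M(R_x)-M(R)\big]. \tag{2}$$
*The value of $D(P)$ is unchanged if the HMM are required to have a Lebesgue density.*

If $P$ is a PMM, then $M(P)=0$. One then searches, among all laws with the consecutive pair marginals of $P$, for the largest excess of the defect of $x$ over the defect of $z$.

**Proof.** Let $Q\in[\mathrm{HMM}]$ and $R\in\Pi(P)$. By (1) and data processing,
$$M(R)+\mathrm{KL}(P^\circ\|Q)=\mathrm{KL}(R\|Q)\ge \mathrm{KL}(R_x\|Q_x)\ge M(R_x).$$
Since $\mathrm{KL}(P\|Q)=M(P)+\mathrm{KL}(P^\circ\|Q)$, the right side of (2) is a lower bound for $D(P)$. The opposite inequality is proved in Appendix A. ∎

One might suspect that the optimal value can only be approached by transitions which vary with time. The next result excludes this.

**Theorem 2** *Let $P$ be a stationary PMM indexed by $n\geq0$, with $q_n=q\ge1$, and assume that $(z_0,z_1)$ satisfies (A). Put $D_N=D(P_{0:N})$. Then $D_N/N$ converges, and*
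$$\lim_{N\to\infty}\frac{D_N}{N}=\inf_Q\ \limsup_{N\to\infty}\frac1N\mathrm{KL}(P_{0:N}\|Q_{0:N}),$$
*where $Q$ ranges over the stationary ergodic HMM with a transition density.*

**Proof.** See Appendix B. ∎

**Remarks.**

- Taking $R=P$ in (2) gives $D(P)\ge M(P_x)$. Hence a PMM satisfying (A) is an HMM if and only if $M(R_x)\le M(R)$ for all $R\in\Pi(P)$.
- The functional in (2) is concave on the convex set $\Pi(P)$; see (7) and (8).
- We do not assert that the infimum is attained in general. The HMM of the appendices store information in small sets of observation values, and are not proposed as practical models. They show that the lower bound cannot be improved. This construction uses the continuity of the observations; for a fixed finite observation alphabet we prove only the lower bound.

## 4 Pairwise vs. Hidden Markov Models: explicit results

### 4.1 Local bounds

Let $P$ be a PMM satisfying (A). For $0<n<N$ put
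$$\alpha_n=I(y_n;x_{n-1}\mid x_n),\qquad \beta_n=I(y_n;x_{n+1}\mid x_n).$$
The two conditions of DP read $\alpha_n=0$ and $\beta_n=0$. Define also
$$S_n=\sup_\rho\big[I_\rho(x_{n-1};x_{n+1}\mid x_n)-I_\rho(x_{n-1};x_{n+1}\mid z_n)\big].$$
Here $\rho$ ranges over the laws of $(x_{n-1},z_n,x_{n+1})$ which agree with $P$ on $(x_{n-1},z_n)$ and on $(z_n,x_{n+1})$, and for which the second term is finite. By the chain rule,
$$S_n=\alpha_n+\beta_n-\inf_\rho I_\rho(y_n;x_{n-1},x_{n+1}\mid x_n). \tag{3}$$
This is the shared information mentioned in the introduction.

**Proposition 1** *For every PMM satisfying (A),*
$$\sum_{n=1}^{N-1}S_n\ \le\ D(P)\ \le\ \min_{0\le k<N}\Big(\sum_{n=1}^{k}\alpha_n+\sum_{n=k+1}^{N-1}\beta_n\Big). \tag{4}$$

**Proof.** Choose an admissible $\rho_n$ for each $n$, and generate a law $R$ as follows. Draw $(z_0,z_1)$ from $P$. For $n\ge1$, draw $x_{n+1}$ from $\rho_n(\cdot\mid x_{n-1},z_n)$, and then $y_{n+1}$ from $p(\cdot\mid z_n,x_{n+1})$. By induction, $(x_{n-1},z_n,x_{n+1})$ has law $\rho_n$ and $(z_n,z_{n+1})$ has the same law as under $P$. By construction,
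$$M(R)=\sum_n I_{\rho_n}(x_{n-1};x_{n+1}\mid z_n),\qquad M(R_x)\ge\sum_n I_{\rho_n}(x_{n-1};x_{n+1}\mid x_n).$$
The lower bound now follows from (2).

For the upper bound, define $Q$ by drawing $(z_k,z_{k+1})$ from $P$. For $n>k$, move forward with the kernel $p(x_{n+1}|x_n)\,p(y_{n+1}|z_n,x_{n+1})$. For $n\le k$, move backward with the kernel $p(x_{n-1}|x_n)\,p(y_{n-1}|z_n,x_{n-1})$. Then $Q$ is a MC and $Q_x=P_x^\circ$, so $Q$ is an HMM. By the chain rule, $\mathrm{KL}(P\|Q)$ is the sum in parentheses in (4). ∎

The upper bound contains the sufficient condition of DP (their Proposition 1). We now turn to their necessary condition.

### 4.2 The Gaussian case

In this subsection $P$ is a nonsingular Gaussian law. Put
$$V_n=\mathrm{Cov}(y_n|x_n),\qquad V_n^\pm=\mathrm{Cov}(y_n|x_n,x_{n\pm1}),$$
and let $\lambda_{n,i}$ be the eigenvalues of $(V_n^+)^{-1}V_n^-$. The symbols $\preceq$ and $\succ$ refer to the order of symmetric matrices.

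**Proposition 2** *Let $P$ be a nonsingular Gaussian PMM. Then*
$$D(P)\ge\sum_{n=1}^{N-1}\Big(\beta_n-\frac12\sum_i\log^+\lambda_{n,i}\Big).$$
*If there is a $k$ such that $V_n^+\preceq V_n^-$ for $n\le k$ and $V_n^-\preceq V_n^+$ for $n>k$, then*
$$D(P)=\sum_{n=1}^{N-1}\min(\alpha_n,\beta_n).$$
*In particular, for scalar observations one always has $D(P)\ge\sum_n\min(\alpha_n,\beta_n)$. For a stationary model with scalar observations,*
$$D(P)=(N-1)\min\{I(y_1;x_0\mid x_1),\ I(y_1;x_2\mid x_1)\}. \tag{5}$$

**Proof.** Fix $n$ and omit it from the notation. Let $y,x^-,x^+$ be the residuals of $y_n,x_{n-1},x_{n+1}$ after regression on $x_n$. Write $x^\pm=H_\pm y+e_\pm$, where $e_\pm$ is independent of $(x_n,y)$ and has covariance $\Omega_\pm\succ0$. Then
$$H_\pm^T\Omega_\pm^{-1}H_\pm=(V^\pm)^{-1}-V^{-1}.$$
After a linear change of $y$, we may assume $(V^-)^{-1}=\mathrm{diag}(a_i)$ and $(V^+)^{-1}=\mathrm{diag}(b_i)$, so that $\lambda_i=b_i/a_i$. For $\varepsilon>0$ put
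$$\Theta=\mathrm{diag}\big(\max(a_i,b_i)+\varepsilon\big)-V^{-1}.$$
Then $\Theta\succ H_\pm^T\Omega_\pm^{-1}H_\pm$. By Schur complements, $\Omega_\pm-H_\pm\Theta^{-1}H_\pm^T\succ0$.

Define $\rho$ by $w=y+e$ and $x^\pm=H_\pm w+e'_\pm$. Here $e,e'_-,e'_+$ are independent centered Gaussian noises, with covariances $\Theta^{-1}$ and $\Omega_\pm-H_\pm\Theta^{-1}H_\pm^T$. This law is admissible, and
$$I_\rho(y;x^-,x^+)\le I(y;w)=\tfrac12\log\det\big(V(V^{-1}+\Theta)\big).$$
As $\varepsilon\to0$, the right side tends to $\alpha+\frac12\sum_i\log^+\lambda_i$. So (3) and (4) give the first assertion.

Since $\beta_n-\alpha_n=\frac12\sum_i\log\lambda_{n,i}$, the $n$-th term of the lower bound equals $\min(\alpha_n,\beta_n)$ whenever $V_n^-$ and $V_n^+$ are comparable. They always are when $q_n=1$. Under the stated ordering, the upper bound in (4) has the same value. For a stationary scalar model the ordering holds with $k=0$ or $k=N-1$. ∎

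Proposition 2 of DP is the case $D(P)=0$ of the scalar inequality. Formula (5) says more: in the stationary scalar case, no HMM, Gaussian or not, does better than enforcing the less costly of the two conditions of DP.

Without any ordering assumption, $D(P)$ is still given by a finite-dimensional concave program. Let $\Sigma$, $\Sigma_x$ and $\Sigma_x^\circ$ be the covariance matrices of $P$, $P_x$ and $P_x^\circ$.

**Proposition 3** *For every nonsingular Gaussian law $P$,*
$$D(P)=\frac12\log\frac{\det\Sigma_x^\circ}{\det\Sigma}+\frac12\sup_\Lambda\ \log\det\big(\Lambda_{yy}-\Lambda_{yx}\Lambda_{xx}^{-1}\Lambda_{xy}\big),$$
*where $\Lambda\succ0$ ranges over the matrices which agree with $\Sigma$ on the time blocks $(i,j)$ with $|i-j|\le1$. If $P$ is moreover a PMM and $d=\sum_n m_n$, then, whatever the dimension of the observations,*
$$M(P_x)\le D(P)\le M(P_x)+d\sqrt{M(P_x)}. \tag{6}$$

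**Proof.** Let $h$ denote differential entropy. For $R\in\Pi(P)$ we have $M(R)=h(P^\circ)-h(R)$ and $M(R_x)=h(P_x^\circ)-h(R_x)$. So (2) becomes
$$D(P)=h(P_x^\circ)-h(P)+\sup_{R\in\Pi(P)} h_R(y\mid x).$$
The covariance of $R$ is an admissible $\Lambda$. For a given $\Lambda$, the conditional entropy is maximized by the Gaussian law, which belongs to $\Pi(P)$. This proves the formula.

For (6), let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $(\Sigma_x^\circ)^{-1}\Sigma_x$. Their sum is $d$, because $(\Sigma_x^\circ)^{-1}$ is block tridiagonal and $\Sigma_x$ agrees with $\Sigma_x^\circ$ on that band. Hence $\mu_1\ge1$ and
$$M(P_x)=\tfrac12\sum_i(\mu_i-1-\log\mu_i)\ge\tfrac14\log^2\mu_1 .$$
Let $\nu$ be the Gaussian MC with the mean of $P_x$ and covariance $\mu_1\Sigma_x^\circ$. Comparing densities gives $P_x\le e^c\nu$ with $c=M(P_x)+\frac d2\log\mu_1$. Thus, for $R\in\Pi(P)$,
$$M(R_x)\le\mathrm{KL}(R_x\|\nu)\le\mathrm{KL}(R_x\|P_x)+c\le\mathrm{KL}(R\|P)+c=M(R)+c,$$
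and (2) gives (6). ∎

We also record when a Gaussian PMM is an HMM. The criterion is a time-varying form of the Kalman decomposition, and of the lemma of Sarason (1965) on semi-invariant subspaces. Let $\xi_n$ be the standardized $x_n$, and $\eta_n$ the standardized residual of $y_n$ given $x_n$. Let $F_n$ be the covariance of $(\xi_{n+1},\eta_{n+1})$ with $(\xi_n,\eta_n)$, with blocks $F_n^{xx},F_n^{xy},F_n^{yx},F_n^{yy}$.

**Proposition 4** *A nonsingular Gaussian PMM is an HMM if and only if*
$$E_{j,i}:=F^{xy}_{j-1}F^{yy}_{j-2}\cdots F^{yy}_{i+1}F^{yx}_i=0\qquad\text{for all }0\le i,\ \ i+2\le j\le N.$$

**Proof.** The process $x$ is a MC if and only if $P_x=P_x^\circ$. This means that $(F_{j-1}\cdots F_i)^{xx}=F_{j-1}^{xx}\cdots F_i^{xx}$ for all $i<j$. On expanding the block product, the difference of the two sides is $E_{j,i}$ plus terms which contain a factor $E_{j',i'}$ with $j'-i'<j-i$. Induction on $j-i$ concludes the proof. ∎

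### 4.3 Examples

- *The example of DP.* Let $x_0\sim\mathcal N(0,1)$, $y_0=0$, and
$$x_{n+1}=0.5x_n+0.1y_n+u_n,\qquad y_{n+1}=x_n+v_n,$$
where the pairs $(u_n,v_n)$ are independent and Gaussian, with unit variances and correlation $0.3$. Here $V_n^-\le1$ and $V_n^+=V_n/(1+V_n/100)$. We have $V_1=1.488$. For $n\ge2$, conditioning further on $(y_{n-1},z_{n-2})$ gives $V_n\ge1.91-0.755^2/1.2275>1.44$. So $V_n^-\le V_n^+$, and Proposition 2 yields
$$D(P)=\frac12\sum_{n=1}^{N-1}\log\Big(1+\frac{V_n}{100}\Big).$$

- *The square root in (6) is needed.* Let $x_0,y_1,\dots,y_{N-1},x_N$ be a scalar standard Gaussian MC with consecutive correlations $\delta\in(0,1)$. Let $x_1,\dots,x_{N-1}$ be standard normal, independent of one another and of that chain. This is a PMM with $M(P_x)=-\frac12\log(1-\delta^{2N})$. For $N=2$, Proposition 2 gives $D(P)=-\frac12\log(1-\delta^2)$, which is of order $\sqrt{M(P_x)}$ as $\delta\to0$.

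- *Gaussian HMM can be far from optimal.* Take the same model with a fixed $N\ge3$. Now $\min(\alpha_n,\beta_n)=0$ for every $n$, so the alternative of DP holds, and yet $D(P)>0$. By (6), $D(P)=O(\delta^N)$. On the other hand, let $Q$ be a Gaussian PMM with $\mathrm{KL}(P\|Q)\le c\delta^2$. For small $\delta$, its covariance is within $O(\sqrt c\,\delta)$ of $\Sigma$. The $N$ scalar factors of $E_{N,0}$ are smooth functions of the covariance near the identity, and all equal $\delta$ under $P$. If $c$ is small enough, none of them vanishes under $Q$, and $Q$ is not an HMM by Proposition 4. Thus every Gaussian HMM is at divergence at least $c\delta^2$, while non-Gaussian HMM reach $O(\delta^N)$.

## 5 Triplet Markov Models

Theorem 1 does not assume that $P$ is Markovian. It therefore applies to the law $P$ of $(x,y)$ in a TMM, provided that (A) holds. The least divergence from this law to $[\mathrm{PMM}]$ is $M(P)$, and the additional cost of reaching $[\mathrm{HMM}]$ is the supremum in (2).

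One may also keep the auxiliary process, and replace the pair $(x,y)$ by $(z,r)$ in sections 2 to 4. Propositions 1 and 2 then give the following quantitative form of Proposition 4 of DP.

**Proposition 5** *Consider a nonsingular Gaussian TMM with scalar $r_n$. Its least divergence to a TMM in which $z=(x,y)$ is a MC is at least*
$$\sum_{n=1}^{N-1}\min\{I(r_n;z_{n-1}\mid z_n),\ I(r_n;z_{n+1}\mid z_n)\}.$$
*Equality holds if the model is stationary.*

## 6 Concluding remarks

- For laws satisfying (A), the gap between a model and $[\mathrm{HMM}]$ is given exactly by (2). For stationary PMM, stationary HMM approach the resulting rate.
- For nonsingular Gaussian laws the gap is the value of a log-determinant program. For stationary Gaussian PMM with scalar observations it has the closed form (5).
- The exact gap for a fixed finite observation alphabet, and the gap for the reversed divergence $\mathrm{KL}(Q\|P)$, are not determined here.

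## A Proof of Theorem 1

Write $E$ for expectation under $P$, and $\Gamma_n$ for the marginal of $\Gamma$ at time $n$. Put
$$K(R)=\mathrm{KL}(R\|R_x\otimes\Gamma_y),\qquad \kappa=\inf_{R\in\Pi(P)}K(R),\qquad J=\sum_{n=0}^{N-1}I_P(x_n;x_{n+1}).$$
For $R\in\Pi(P)$, the chain rule and (1) give $T(R)=M(R_x)+J+K(R)$ and $T(P)-T(R)=M(P)-M(R)$. Hence
$$M(P)+M(R_x)-M(R)=T(P)-J-K(R). \tag{7}$$
We must therefore construct HMM with densities whose divergence from $P$ approaches $T(P)-J-\kappa$.

We shall use the following inequalities, in which $h_2$ is the binary entropy:
$$0\le(1-\eta)K(R_1)+\eta K(R_2)-K\big((1-\eta)R_1+\eta R_2\big)\le h_2(\eta). \tag{8}$$
They hold when $K(R_1)$ and $K(R_2)$ are finite, because the middle expression is $I(\vartheta;y\mid x)$, where $\vartheta$ is the label of the mixture component.

For each $x_n$ and each $y_n$, fix an increasing sequence of finite partitions, indexed by $k$, which generates the Borel sets. Cells of probability zero are discarded. A bar denotes the label of a cell, or the law induced on labels.

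### A.1 Potentials

**Lemma 1** *Let $\varepsilon>0$. For all large $k$ there is a real function $\Phi=\sum_{n=0}^{N-1}\varphi_n(\bar z_n,\bar z_{n+1})$ such that*
$$Z(\bar x):=\sum_{\bar y}\bar\Gamma(\bar y)e^{\Phi(\bar x,\bar y)}<1\ \text{ for all }\bar x,\qquad E\Phi\ge\kappa-\varepsilon .$$

**Proof.** Let $\kappa_k$ be the minimum of $\mathrm{KL}(\bar R\|\bar R_x\otimes\bar\Gamma_y)$ over the label laws $\bar R$ with the consecutive pair marginals of $\bar P$. This objective is convex and continuous on a simplex. We introduce the functions $\varphi_n$ as multipliers for the constraints, and apply the minimax theorem (Sion 1958) and the Gibbs variational formula:
$$\kappa_k=\sup_\Phi\min_{\bar R}\big[\mathrm{KL}(\bar R\|\bar R_x\otimes\bar\Gamma_y)-E_{\bar R}\Phi+E\Phi\big]=\sup_\Phi\big[E\Phi-\max_{\bar x}\log Z(\bar x)\big].$$
In the middle expression $\bar R$ is unconstrained. A constant may be subtracted from $\Phi$, so it remains to prove that $\liminf_k\kappa_k\ge\kappa$.

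Take a minimizer $\bar R$, and let $R^k$ have density $\bar R(\bar z)/\bar\Gamma(\bar z)$ with respect to $\Gamma$. Then $K(R^k)=\kappa_k$. Let $f_n$ be the density of $(z_n,z_{n+1})$ under $P$ with respect to $\Gamma_n\otimes\Gamma_{n+1}$. The corresponding density under $R^k$ is the average $f_n^k$ of $f_n$ over cells. By martingale convergence, $f_n^k\to f_n$ in $L^1$.

We now correct these marginals. Put
$$R'=R^k\cdot\prod_n\min(1,f_n/f_n^k),$$
and write its mass as $1-\eta$. Then $\eta\le\sum_n\|f_n^k-f_n\|_1\to0$. If $\eta=0$, then $R^k\in\Pi(P)$ and $\kappa\le\kappa_k$. Suppose that $0<\eta<1$. Each pair marginal of $R'$ is dominated by that of $P$, so their differences have densities $g_n$ with $0\le g_n\le f_n$ and $\int g_n=\eta$. Consecutive differences have the same marginal at their common time. Hence there is a MC $G$ with pair densities $g_n/\eta$. By the chain rule, for every $L\ge1$,
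$$\eta T(G)\le\sum_n\int g_n\log\frac{g_n}\eta\le\sum_n\Big(\eta\log\frac L\eta+\int_{f_n>L}f_n\log f_n\Big).$$
By (A), each $f_n\log f_n$ is integrable. Letting $k\to\infty$ and then $L\to\infty$ gives $\eta T(G)\to0$.

The law $R'+\eta G$ has the pair marginals of $P$. It has finite $T$ by convexity, so it belongs to $\Pi(P)$. Apply (8) to this mixture, and then to the decomposition $R^k=R'+(R^k-R')$. Since $0\le K\le T$, we obtain
$$\kappa\le(1-\eta)K\Big(\frac{R'}{1-\eta}\Big)+\eta T(G)\le\kappa_k+h_2(\eta)+\eta T(G).$$
The last two terms tend to zero. ∎

### A.2 From countable chains to densities

A *label model* is a MC $\{s_n\}$ on countable sets, with transitions $\hat Q_n(s_{n-1},s_n)$ and marginals $\pi_n$, which has the following properties.

- The states at time $n$ are all the labels $\bar z_n$, called *ordinary*, and possibly some *extra* states. Extra states occur only at times with $q_n\ge1$.
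- Each state $s$ carries a hidden label $\chi(s)$, with $\chi(\bar x_n,\bar y_n)=\bar x_n$, and $\{\chi(s_n)\}$ is a MC.
- All states, and all transitions between ordinary states, have positive probability.

For a label model, and for a MC $Q$ with density $q$, put
$$\hat\ell_n=E\log\frac{\hat Q_n(\bar z_{n-1},\bar z_n)}{\bar\Gamma(\bar z_n)},\qquad \ell_n(Q)=E\log\frac{q(z_n|z_{n-1})}{p(x_n)p(y_n)}.$$
For $n=0$ the numerators are the initial laws. Thus $\mathrm{KL}(P\|Q)=T(P)-\sum_{n=0}^N\ell_n(Q)$.

**Lemma 2** *For every label model and every $\varepsilon>0$, there is an HMM $Q$ with a density such that $\ell_n(Q)\ge\hat\ell_n-\varepsilon$ for all $n$. If $P$ and the label model are stationary, with the same partitions at all times, then $Q$ can be taken stationary and ergodic.*

**Proof.** For a small $\tau>0$, replace $\hat Q_n$ by $\hat Q^\tau_n=(1-\tau)\hat Q_n+\tau\pi_n$. This restarts the chain from its marginal at independent random times, and leaves the marginals unchanged. Given the restart times, $\chi(s)$ consists of independent segments of the original hidden chain. So $\chi(s)$ has the law of that chain with the same restarts, which is again a MC.

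At each time $n$, choose numbers $c_s>0$, indexed by the extra states, with $\sum_sc_s(1+|\log\pi_n(s)|)\le1$. The law of $y_n$ has no atoms. So for small $\eta$ there are disjoint Borel sets $B_s$ with $0<P(y_n\in B_s)\le\eta c_s$. For an extra state, let $C_s$ be the product of the cell $\chi(s)$ with $B_s$. For an ordinary state, let $C_s$ be its cell with all these sets removed. The $C_s$ partition the space of $z_n$. Each is a product set whose first factor is the cell $\chi(s)$, and each has positive $\Gamma_n$-measure if $\eta$ is small.

Define $Q$ by drawing the path $s$, and then the $z_n$ independently from $\Gamma_n(\cdot\mid C_{s_n})$. Since $z_n$ determines $s_n$, the process $z$ is a MC. Given the path $s$, the $x_n$ are independent, and the law of $x_n$ depends only on $\chi(s_n)$. Since $x_n$ determines $\chi(s_n)$, the process $x$ is a MC too. Moreover,
$$\frac{q(z_n|z_{n-1})}{p(x_n)p(y_n)}=\frac{\hat Q_n^\tau(s_{n-1},s_n)}{\Gamma_n(C_{s_n})}.$$
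With $P$-probability at least $1-2\eta$ both states are ordinary, and the ratio is then at least $(1-\tau)\hat Q_n(\bar z_{n-1},\bar z_n)/\bar\Gamma(\bar z_n)$. On the complementary event it is at least $\tau\pi_n(s_n)$. By the choice of the $c_s$, the expectation of $|\log(\tau\pi_n(s_n))|$ over that event is $O(\eta)$ for fixed $\tau$. Therefore
$$\ell_n(Q)\ge\hat\ell_n+\log(1-\tau)-O(\eta).$$
Choose $\tau$ small, and then $\eta$. In the stationary case make the same choices at all times. The restarts then give a Doeblin condition, hence ergodicity. ∎

### A.3 Construction of the HMM

Mutual information converges under refinement of the partitions. So we may take $k$ large enough that Lemma 1 holds and $\sum_nI(\bar x_n;\bar x_{n+1})\ge J-\varepsilon$. A small perturbation of $\bar P_x^\circ$ gives an everywhere positive Markov law $\nu$ on hidden label paths such that
$$E\log\frac{\nu(\bar x)}{\bar\Gamma(\bar x)}\ge J-2\varepsilon .$$

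Give each ordinary path the mass $\nu(\bar x)\bar\Gamma(\bar y)e^{\Phi(\bar z)}$. This is a product of functions of consecutive pairs, and hence a multiple of a Markov law. Its hidden marginal is $\nu Z<\nu$.

To supply the missing mass, add for each hidden label path $w$ one deterministic path of mass $\nu(w)(1-Z(w))$. At each time $0<n<N$ it occupies an extra state of its own, with hidden label $w_n$. At times $0$ and $N$ it occupies ordinary states with hidden labels $w_0$ and $w_N$.

The resulting mixture is a probability law with hidden marginal $\nu$. It is a MC, because each component is Markovian and the state at any interior time identifies the component. It is thus a label model, and
$$\sum_{n=0}^N\hat\ell_n=E\log\frac{\nu(\bar x)}{\bar\Gamma(\bar x)}+E\Phi\ge J+\kappa-3\varepsilon .$$
Lemma 2 gives an HMM with a density such that $\mathrm{KL}(P\|Q)\le T(P)-J-\kappa+(N+4)\varepsilon$. By (7), this proves Theorem 1. ∎

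## B Proof of Theorem 2

Put $t=I(z_0;z_1)+I(x_1;y_1)$ and $j=I(x_0;x_1)$, which are finite. Then $T(P_{0:N})=I(x_0;y_0)+Nt$, so (A) holds for every $N$. Let $\kappa^{(N)}$ be the value of $\kappa$ on the horizon $N$. Theorem 1 and (7) give
$$D_N=I(x_0;y_0)+N(t-j)-\kappa^{(N)}. \tag{9}$$
Let $d_*$ be the infimum in Theorem 2. Clearly $\limsup_N D_N/N\le d_*$. It therefore suffices to prove that, for each $N\geq2$,
$$d_*\le\frac{D_N+t+1}{N+1}. \tag{10}$$

**A homogeneous potential.** Use the same partitions at all times. Take them so fine that $I(\bar x_0;\bar x_1)\ge j-\varepsilon$, and that Lemma 1 provides $\Phi$ with $E\Phi\ge\kappa^{(N)}-1$. Set $\varphi_N=0$ and
$$\psi=\frac1{N+1}\sum_{n=0}^N\varphi_n,\qquad C=\exp\Big(2\sum_n\|\varphi_n\|_\infty\Big).$$
By stationarity, $E\psi(\bar z_0,\bar z_1)=E\Phi/(N+1)$. We claim that, for every $L\ge1$ and every $\bar x_{1:L}$,
$$\sum_{\bar y_{1:L}}\bar\Gamma(\bar y_{1:L})\exp\sum_{n=1}^{L-1}\psi(\bar z_n,\bar z_{n+1})\le C. \tag{11}$$
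Indeed, the exponent is the average of the $N+1$ sums obtained by using $\varphi_0,\dots,\varphi_N$ periodically, with all possible shifts. For each shift, the zero function $\varphi_N$ separates the times into disjoint groups, and the sum over $\bar y$ factorizes. A complete group contributes at most $1$, by Lemma 1. There are at most two incomplete groups, which together contribute at most $C$. Convexity of the exponential gives (11).

**A chain made of blocks.** Choose a positive transition matrix $\nu$ on hidden labels such that $E\log[\nu(\bar x_0,\bar x_1)/\bar\Gamma(\bar x_1)]\ge j-2\varepsilon$. Put $\theta=e^{-\varepsilon}$, $\lambda=(1-\theta)/(2C)$, and
$$W(\bar z,\bar z')=\theta\,\nu(\bar x,\bar x')\,\bar\Gamma(\bar y')\,e^{\psi(\bar z,\bar z')},\qquad u=\sum_{L\ge0}W^L\mathbf 1 .$$
By (11) the function $u$ is finite. It satisfies $u=1+Wu\geq1$.

Suppose that the last hidden label is $a$. An *ordinary block* starts at $\bar z$ with probability $\lambda\nu(a,\bar x)\bar\Gamma(\bar y)u(\bar z)$. From $\bar z$, it moves to $\bar z'$ with probability $W(\bar z,\bar z')u(\bar z')/u(\bar z)$, and it ends with probability $1/u(\bar z)$. By the definition of $u$, it ends almost surely.

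Let $b_a(w)$ be the probability of obtaining an ordinary block whose hidden word is $w=w_{1:L}$. The factors $u$ telescope, so (11) gives
$$b_a(w)\le\tfrac12g_a(w),\qquad g_a(w):=(1-\theta)\theta^{L-1}\nu(a,w_1)\cdots\nu(w_{L-1},w_L).$$
Note that $g_a$ is a probability law on nonempty words.

With the remaining probabilities $g_a(w)-b_a(w)>0$, start an *extra block*. It runs deterministically through extra states $(w,1),\dots,(w,L)$, with $\chi(w,i)=w_i$, and then ends. Whenever a block ends, start a new one by the same rule.

The successive states form a homogeneous MC, because the probability of ending a block and the law of the next block depend only on the current state. Given the preceding blocks, each block has a hidden word of law $g_a$. Consequently the hidden labels form a MC with transition matrix $\nu$.

The chain is irreducible. It is aperiodic, since ordinary states have loops. The block lengths are independent and geometric, and each block is ordinary with conditional probability at least $\lambda$. So the finite set of ordinary states has finite mean return times, and the chain is positive recurrent. Its stationary version is the limit of its time shifts, so its hidden labels form the stationary chain with matrix $\nu$. We have obtained a stationary label model.

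**The divergence rate.** Between ordinary states, $\hat Q(\bar z,\bar z')\ge W(\bar z,\bar z')u(\bar z')/u(\bar z)$. The terms in $\log u$ cancel in expectation, because $P$ is stationary. Hence
$$\hat\ell_1\ge j+\frac{\kappa^{(N)}-1}{N+1}-3\varepsilon .$$
Lemma 2 provides a stationary ergodic HMM $Q$, whose divergence rate is
$$t-\ell_1(Q)\le t-j-\frac{\kappa^{(N)}-1}{N+1}+4\varepsilon\le\frac{D_N+t+1}{N+1}+4\varepsilon ,$$
where the last step uses (9). Letting $\varepsilon\to0$ proves (10). ∎

## References

Barrett, A. B. (2015). Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Physical Review E* 91, 052802.

Bertschinger, N., Rauh, J., Olbrich, E., Jost, J. and Ay, N. (2014). Quantifying unique information. *Entropy* 16, 2161–2183.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 462–467.

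Desbouvries, F. and Pieczynski, W. (2003). Particle filtering with pairwise and triplet Markov processes.

Geiger, B. C., Petrov, T., Kubin, G. and Koeppl, H. (2015). Optimal Kullback–Leibler aggregation via information bottleneck. *IEEE Transactions on Automatic Control* 60; arXiv:1304.6603.

Gurvits, L. and Ledoux, J. (2005). Markov property for a function of a Markov chain: a linear algebra approach. *Linear Algebra and its Applications* 404, 85–117.

Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

Kuljus, K. and Lember, J. (2022). Hybrid classifiers of pairwise Markov models. arXiv:2203.10574.

Liu, J., Courtade, T. A., Cuff, P. and Verdú, S. (2017). Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260.

Makkeh, A., Theis, D. O. and Vicente, R. (2018). BROJA-2PID: a robust estimator for bivariate partial information decomposition. arXiv:1802.02485.

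Pieczynski, W. (2002). Chaînes de Markov Triplet. *Comptes Rendus Mathématique* 335, 275–278.

Pieczynski, W. (2003). Pairwise Markov chains. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25, 634–639.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Annals of Probability* 9, 573–582.

Sarason, D. (1965). On spectral sets having connected complement. *Acta Scientiarum Mathematicarum (Szeged)* 26, 289–299.

Sheelo, O., Golan, T. and Pakman, A. (2026). Gaussian BROJA partial information decomposition in closed form. arXiv:2610.13464.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Wolfer, G. and Watanabe, S. (2022). Geometric aspects of data-processing of Markov chains. arXiv:2203.04575.

Zhang, L., Joe, H. and Nolde, N. (2022). Margin-closed vector autoregressive time series models. arXiv:2211.11898.

Zhao, W., Balachandran, A., Tian, C. and Liang, P. P. (2025). Partial information decomposition via normalizing flows in latent Gaussian distributions. arXiv:2510.04417.
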